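# The Exact Minimax Constant for Density Estimation in a Weighted GARCH-Type Model under Strong Mixing

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A stationary, strongly mixing sequence $Z_i=U_iY_i$ is observed, where $U_i$ is uniform and independent of $Y_i$. The density of $Y_i$ is an unknown density $f$ reweighted by a known positive Lipschitz function. Nothing is assumed about joint densities. Over Sobolev ellipsoids of order $s>0$ in the cosine basis, we find the local minimax mean integrated squared error near every such process, including the constant in front of $n^{-2s/(2s+3)}$. This requires summable mixing bounds $a_m$ with $\log(a_m/a_{m+1})=o(m)$. Dependence enters the constant only through the number of exact repetitions of an observation. When $a_m=\gamma\exp(-cm^\beta)$ with $0<\beta<2$, one estimator, which uses only the data and the weight, attains all the local constants and the global one. The global constant is strictly larger than for independent data.

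**Keywords:** Density Estimation; GARCH-Type Model; Weighted Distribution; Strong Mixing; Pinsker Constant; Adaptation

## 1. Introduction

Let $Z_1,\dots,Z_n$ be observations from a strictly stationary sequence of the form

$$Z_i=U_iY_i,\qquad i\in\mathbb Z. \tag{1}$$

For each $i$, the variable $U_i$ is uniform on $[0,1]$ and independent of $Y_i$, and $Y_i$ has the density

$$f_Y(x)=\frac{w(x)f(x)}{\theta},\quad x\in[0,1],\qquad \theta=\int_0^1wf. \tag{2}$$

The weight $w$ is known and the density $f$ is to be estimated. Equation (1) is the multiplicative censoring model of Vardi [2], and it also serves as a GARCH-type model.

Abbaszadeh and Emadi [1] studied this problem under exponential strong mixing. Their Theorem 3.1 bounds the mean integrated squared error (MISE) of a linear wavelet estimator by $Cn^{-2s/(2s+3+q)}$, for any $q\in(0,1)$, over Besov balls $B^s_{p,r}$ with $p\ge2$. Their estimator inverts uniform noise, which is why we take $U_i$ uniform. Independent data are treated in [3], and dependent data without a weight in [4,5]. Mellin methods for other noise laws are developed in [6] and, for survival functions under dependence, in [7]. These works concern rates. Rio [8, Chapter 1] showed that summable mixing coefficients preserve the order of the integrated variance of a density estimator, and his argument already removes $q$ (Proposition 3.1).

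This article determines the risk itself, up to a factor $1+o(1)$, over Sobolev ellipsoids. Exact constants go back to Pinsker [9], and Efromovich [10] obtained them for independent weighted data without noise. Under mixing, Lerasle [11] proved asymptotically sharp oracle inequalities for density estimators. Closest in spirit is the finding of Sköld and Roberts [12] that the repeated values of a Metropolis–Hastings chain inflate the variance of a kernel estimator. We know of no earlier exact minimax constant over a strong mixing class in which the dependence changes the constant.

We show that the local constant at a process is determined by $f$ and by

$$V=\theta^2\,\mathbb E\left[\frac{Z_0^2}{w(Z_0)^2}\,\#\{m\in\mathbb Z:Z_m=Z_0\}\right].$$

The main difficulty is the lower bound. It requires perturbing the marginal law of an arbitrary mixing process in the least favourable way, without exceeding the prescribed mixing bound at any lag.

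Section 2 contains the assumptions and function classes. Section 3 presents the estimators and the results. Section 4 measures the information lost through dependence, and Section 5 contains the proofs.

## 2. Assumptions and Bases

### 2.1. Assumptions

For the law $P$ of a stationary sequence and $m\ge1$, put

$$\alpha_P(m)=\sup\{|P(A\cap B)-P(A)P(B)|:\ A\in\sigma(Z_i,i\le0),\ B\in\sigma(Z_i,i\ge m)\}.$$

The following two assumptions hold throughout.

- The weight $w$ is Lipschitz on $[0,1]$, and $0<w_-\le w\le w_+$.
- We have $\alpha_P(m)\le a_m$ for all $m\ge1$, where $(a_m)$ is positive, nonincreasing and summable.

Some results also use one or both of the following conditions.

- **(E)** $a_m=\gamma\exp(-cm^\beta)$ for some $\gamma,c,\beta>0$. This is the condition of [1].
- **(S)** $\log(a_m/a_{m+1})=o(m)$. This holds for $a_m=\gamma m^{-b}$ with $b>1$, and under (E) when $\beta<2$.

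The density of $Z_i$ is

$$f_Z(z)=\frac1\theta\int_z^1\frac{w(y)f(y)}{y}\,dy. \tag{3}$$

It determines $f$. It is nonincreasing, so $zf_Z(z)\le1$. Unlike [1], we do not assume that it is bounded.

Let $\mathcal P(f)$ be the set of stationary laws on $[0,1]^{\mathbb Z}$ with marginal (3) and $\alpha_P(m)\le a_m$ for all $m\ge1$. Every such law arises from (1): given the sequence $Z$, draw the pairs $(U_i,Y_i)$ independently from their conditional laws given $Z_i$.

### 2.2. Besov Balls and Sobolev Ellipsoids

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $\mathbb L^2[0,1]$.

Let $\phi_{j,k}$ be the $C^1$ scaling functions of a wavelet basis on $[0,1]$ [15], and let $B^s_{p,r}(M)$ be the Besov ball defined through this basis, as in [1]. We need only two standard facts:

- $\sum_k|\phi_{j,k}|\le C2^{j/2}$ and $\sum_k|\phi_{j,k}'|\le C2^{3j/2}$.
- For $p\ge2$, the members of the ball are bounded in $\mathbb L^2$ and lie within $C2^{-js}$ of their projections at level $j$.

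An exact constant requires a specific norm. Let $e_0=1$, $e_k(x)=\sqrt2\cos(\omega_kx)$ for $k\ge1$, and $\omega_k=\pi k$. For $s,Q>0$ put

$$|f|_s^2=\sum_{k\ge1}\omega_k^{2s}\langle f,e_k\rangle^2,\qquad \Sigma(s,Q)=\{\text{densities } f:\ |f|_s^2\le Q\}.$$

For example, $|f|_1^2=\int_0^1f'^2$. The statistical model is

$$\mathcal M=\bigcup_{f\in\Sigma(s,Q)}\mathcal P(f),$$

with the topology of weak convergence. We write $R(\hat f,P)=\mathbb E_P\|\hat f-f\|^2$ for the MISE, and $d=2s/(2s+3)$.

## 3. Estimators and Results

As in [1,3], we use the operator $T\phi(z)=(z\phi(z)/w(z))'$. We first estimate $u=f/\theta$ and then normalize.

For large $n$, let $t=1/\log n$, $n_2=\lfloor tn\rfloor$ and $n_1=n-2n_2$. Define

$$\hat L_1(\phi)=\frac1{n_1}\sum_{i\le n_1}T\phi(Z_i),\qquad \hat L_2(\phi)=\frac1{n_2}\sum_{i>n-n_2}T\phi(Z_i).$$

Let $1/\hat\theta$ be the point of $[1/w_+,1/w_-]$ nearest to $\hat L_1(1)$. An estimator $\hat u$ of $u$ is turned into the following estimator of $f$:

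$$\mathsf N(\hat u)=\hat\theta\,\hat u\,\min\{1,\log n/\|\hat u\|\}.$$

For $\sigma>0$ and $W\ge1$, we use Pinsker's weights with the lowest frequencies left unshrunk:

$$\hat u_{\sigma,W}=\sum_{k\ge0}\lambda_k\hat L_1(e_k)e_k,\qquad \lambda_k=\begin{cases}1,&\omega_k\le\sqrt W,\\ \big(1-(\omega_k/W)^\sigma\big)_+,&\omega_k>\sqrt W.\end{cases} \tag{4}$$

Let $\Lambda$ be the set of pairs $(\sigma,W)$ with $\sigma\in\{t,2t,\dots\}\cap(0,\log n]$ and $W\in\{(1+t)^j:j\ge0\}\cap[1,n^{1/3}]$. Our adaptive estimator is

$$\hat f=\mathsf N(\hat u_{\hat\sigma,\hat W}),\qquad(\hat\sigma,\hat W)\in\arg\min_\Lambda\Big\{\|\hat u_{\sigma,W}\|^2-2\hat L_2(\hat u_{\sigma,W})+\frac{tW^3}{n}\Big\}. \tag{5}$$

It does not depend on $s$, $Q$ or $(a_m)$.

Finally, put $g(z)=z^2/w(z)^2$ and $S=\#\{m\in\mathbb Z:Z_m=Z_0\}$. For $P\in\mathcal P(f)$ with $f\in\Sigma(s,Q)$, define

$$V(P)=\theta^2\,\mathbb E_P[g(Z_0)S],\qquad \Gamma(P)=\frac13\Big[(2s+3)\big(Q-|f|_s^2\big)\Big]^{1-d}\left[\frac{s\,V(P)}{\pi(s+3)}\right]^{d}. \tag{6}$$

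**Lemma 3.1**

- *For $\phi\in C^1[0,1]$, we have $\mathbb E\,T\phi(Z_0)=\langle\phi,u\rangle$.*
- *If $\|u\|\le\log n$, then every estimator $\hat u$ satisfies*
$$R(\mathsf N(\hat u),P)^{1/2}\le\theta\big(\mathbb E\|\hat u-u\|^2\big)^{1/2}+Cn^{-1/2}\log n.$$
- *The set $\mathcal M$ is compact. If $P_n\to P$ in $\mathcal M$, the corresponding densities satisfy $\|f_n-f\|\to0$.*

**Lemma 3.2** *Let $Z$ be stationary with law $P$ and an atomless marginal. Given $Z$, attach independent marks with a fixed law to its distinct values, and let $\xi_i$ be the mark of the value $Z_i$. Then $(Z_i,\xi_i)_{i\in\mathbb Z}$ has the same mixing coefficients as $Z$. In particular, $P(Z_m=Z_0)\le4\alpha_P(m)$ for $m\ge1$.*

Thus $\mathbb E_PS\le1+8\sum_ma_m$, and $V(P)$ is finite.

**Proposition 3.1** *Let $s>0$, $p\ge2$, $r\ge1$ and $2^j\asymp n^{1/(2s+3)}$, and put $\hat u=\sum_k\hat L_1(\phi_{j,k})\phi_{j,k}$. Then $R(\mathsf N(\hat u),P)\le Cn^{-d}$ for all densities $f\in B^s_{p,r}(M)$ and all $P\in\mathcal P(f)$.*

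**Proposition 3.2** *Let $P_n\to P$ in $\mathcal M$, let $s\le\sigma_n\to s$, and let $W_n\sim Kn^{1/(2s+3)}$ with $K>0$. Write $\theta_n,u_n$ for the quantities attached to $P_n$. Then*

$$\limsup_n\,n^d\theta_n^2\,\mathbb E_{P_n}\|\hat u_{\sigma_n,W_n}-u_n\|^2\le\frac{Q-|f|_s^2}{K^{2s}}+\frac{2s^2V(P)K^3}{3\pi(s+3)(2s+3)}. \tag{7}$$

*The infimum of the right side over $K>0$ is $\Gamma(P)$.*

**Proposition 3.3** *Assume (E). There are constants $B,C$ such that, for all large $n$ and all $P\in\mathcal M$,*

$$\mathbb E\|\hat u_{\hat\sigma,\hat W}-u\|^2\le\frac{1+2t}{1-2t}\min_\Lambda\Big\{\mathbb E\|\hat u_{\sigma,W}-u\|^2+\frac{2tW^3}n\Big\}+\frac{C(\log n)^B}{n}.$$

**Theorem 3.1 (Exact local constant)** *Assume (S), and let $s,Q>0$ and $P_0\in\mathcal M$. For a neighbourhood $\mathcal N$ of $P_0$ in $\mathcal M$, put*

$$R_n(\mathcal N)=\inf_{\tilde f}\sup_{P\in\mathcal N}R(\tilde f,P),$$

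*where the infimum is over all estimators. Then*

$$\inf_{\mathcal N}\liminf_n\,n^dR_n(\mathcal N)=\inf_{\mathcal N}\limsup_n\,n^dR_n(\mathcal N)=\Gamma(P_0).$$

**Theorem 3.2 (Adaptation and exact global constant)** *Assume (E), let $s,Q>0$, and let $\hat f$ be given by (5).*

- *Whenever $P_n\to P$ in $\mathcal M$, we have $\limsup_nn^dR(\hat f,P_n)\le\Gamma(P)$.*
- *If $\beta<2$, then*
$$\lim_nn^d\inf_{\tilde f}\sup_{P\in\mathcal M}R(\tilde f,P)=\lim_nn^d\sup_{P\in\mathcal M}R(\hat f,P)=\sup_{P\in\mathcal M}\Gamma(P).$$

On these ellipsoids, the bound $Cn^{-2s/(2s+3+q)}$ of [1] is therefore replaced by an asymptotic equality, attained without knowledge of the smoothness or the dependence. For general Besov balls we obtain only the rate in Proposition 3.1. Our lower bound does not cover $\beta\ge2$.

## 4. The Information Lost through Dependence

### 4.1. Comparison with Independent Data

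Let $\mathcal M_0\subset\mathcal M$ be the set of laws of independent sequences. For these, $V$ equals $V_0(f)=\theta^2\int gf_Z$. By (6), a dependent sample of size $n$ is locally worth $nV_0(f)/V(P)$ independent observations. Lemma 3.2 gives

$$V_0(f)\le V(P)\le V_0(f)+8\theta^2\|g\|_\infty\sum_{m\ge1}a_m .$$

The left inequality is an equality exactly when ties have probability zero.

**Proposition 4.1** *Assume (E) with $\beta<2$. The minimax MISE over $\mathcal M_0$ is asymptotic to $n^{-d}\max_{\mathcal M_0}\Gamma$, and $\max_{\mathcal M_0}\Gamma<\sup_{\mathcal M}\Gamma$.*

### 4.2. Examples

**Example 1.** Suppose that $U_i$ is independent of $(Y_i,Z_{i-1},Z_{i-2},\dots)$, as in volatility models. Then $Z_i$ has a conditional density given its past, so $S=1$ almost surely. Under (E), the estimator (5) attains the constant of independent data, although the joint densities need not be bounded.

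**Example 2.** At each step, repeat the previous observation with probability $\varrho\in(0,1)$, and otherwise draw a new one from $f_Z$. Then $\alpha_P(m)\le\varrho^m/4$, and we take $a_m=\varrho^m/4$. Here

$$V(P)=\frac{1+\varrho}{1-\varrho}\,V_0(f).$$

Deleting the repetitions leaves about $(1-\varrho)n$ independent observations, which suggests the smaller factor $1/(1-\varrho)$. When $|f|_s^2<Q$, Theorem 3.1 shows that no estimator achieves this uniformly near $P$. The reason is that the frequency of repetitions may vary with the value being repeated. Table 1 gives the resulting increase in risk.

**Table 1. The factor $((1+\varrho)/(1-\varrho))^{d}$.**

| | $\varrho=0.2$ | $\varrho=0.5$ | $\varrho=0.8$ |
|---|---|---|---|
| $s=1$ | 1.18 | 1.55 | 2.41 |
| $s=2$ | 1.26 | 1.87 | 3.51 |
| $s=3$ | 1.31 | 2.08 | 4.33 |

## 5. Proofs

Constants $C$ do not depend on $n$ and may change from line to line. We use Ibragimov's inequality [8, Chapter 1]. If $F$ depends on the times $i\le0$ and $G$ on the times $i\ge m$, then

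$$|\mathrm{Cov}(F,G)|\le4\alpha_P(m)\|F\|_\infty\|G\|_\infty. \tag{8}$$

For $F,G$ with values in $[0,1]$, the bound is $\alpha_P(m)$. Since $(a_m)$ is summable, (8) gives

$$\mathrm{Var}\Big(\frac1{n}\sum_{i=1}^nF(Z_i)\Big)\le\frac{C\|F\|_\infty^2}{n}. \tag{9}$$

**Proof of Lemma 3.1.**

1. For $y\in(0,1]$ we have $\int_0^1T\phi(xy)\,dx=\phi(y)/w(y)$. Integrate this against $f_Y$.

2. Let $\bar u$ be the projection of $\hat u$ on the ball of radius $\log n$. Then $\|\bar u-u\|\le\|\hat u-u\|$ and
$$\mathsf N(\hat u)-f=\theta(\bar u-u)+(\hat\theta-\theta)\bar u.$$
Since $1/\theta\in[1/w_+,1/w_-]$, we have $|\hat\theta-\theta|\le w_+^2|\hat L_1(1)-1/\theta|$. By (9), the mean square of this quantity is at most $C/n$.

3. The set $\Sigma(s,Q)$ is compact in $\mathbb L^2$, and the set of laws on $[0,1]^{\mathbb Z}$ is weakly compact and metrizable. So any sequence in $\mathcal M$ has a subsequence along which $f_n\to f\in\Sigma(s,Q)$ and $P_n\to P$. The limit $P$ is stationary with marginal (3).

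   The coefficient $\alpha_P(m)$ is the supremum of $|\mathrm{Cov}(F,G)|$ over continuous $[0,1]$-valued functions of finitely many past and future coordinates. It is therefore lower semicontinuous in $P$, and $P\in\mathcal P(f)$. The last assertion follows because $P$ determines $f$. ∎

**Proof of Lemma 3.2.** Let $F$ and $G$ be $[0,1]$-valued functions of finitely many pairs $(Z_i,\xi_i)$, with $i\le0$ and $i\ge m$ respectively. It suffices to show that $|\mathrm{Cov}(F,G)|\le\alpha_P(m)$.

Take a table $\zeta=(\zeta_1,\dots,\zeta_N)$ of independent marks, independent of $Z$. Define $F_N$ and $G_N$ by substituting $\zeta_{\lceil NZ_i\rceil}$ for $\xi_i$. With probability tending to one as $N\to\infty$, the distinct values among the $Z_i$ involved use distinct entries of the table. Hence $\mathrm{Cov}(F_N,G_N)\to\mathrm{Cov}(F,G)$. Moreover,

$$\mathrm{Cov}(F_N,G_N)=\mathbb E\,\mathrm{Cov}(F_N,G_N\mid\zeta)+\mathrm{Cov}\big(\mathbb E[F_N\mid\zeta],\mathbb E[G_N\mid\zeta]\big).$$

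The first term is at most $\alpha_P(m)$ in absolute value.

For the second, let $\tilde Z$ be an independent copy of $Z$. Then

$$\mathrm{Var}\,\mathbb E[F_N\mid\zeta]=\mathrm{Cov}\big(F_N(Z,\zeta),F_N(\tilde Z,\zeta)\big).$$

This is at most the probability that the relevant coordinates of $Z$ and $\tilde Z$ use a common entry. That probability tends to zero because the marginal is atomless, which proves the first assertion.

If the marks are fair bits, then $\mathrm{Cov}(\xi_0,\xi_m)=P(Z_m=Z_0)/4$. This gives the second. ∎

**Proof of Proposition 3.1.** We follow Rio's argument. Let $(\epsilon_k)$ be independent random signs. Then

$$\sum_k\mathrm{Var}\,\hat L_1(\phi_{j,k})=\mathbb E_\epsilon\,\mathrm{Var}\,\hat L_1\Big(\sum_k\epsilon_k\phi_{j,k}\Big).$$

Since $\|T\sum_k\epsilon_k\phi_{j,k}\|_\infty\le C2^{3j/2}$, inequality (9) bounds this by $C2^{3j}/n$. The squared bias is at most $C2^{-2js}$. Lemma 3.1 completes the proof. ∎

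**Proof of Proposition 3.2.** Write $W=W_n$.

1. *Bias.* We have $1-\lambda_k=0$ for $\omega_k\le\sqrt W$, and $1-\lambda_k\le(\omega_k/W)^s$ otherwise. So, for any fixed $k_0$ and large $n$,
$$\sum_k(1-\lambda_k)^2\langle f_n,e_k\rangle^2\le W^{-2s}\Big(Q-\sum_{k\le k_0}\omega_k^{2s}\langle f_n,e_k\rangle^2\Big).$$
Let $n\to\infty$ and then $k_0\to\infty$. As $f_n\to f$, this gives the first term of (7).

2. *Variance.* We have $Te_k=\sqrt g\,e_k'+(z/w)'e_k$. By (9), the second summand alone contributes $O(W/n)$ to $\sum_k\lambda_k^2\mathrm{Var}\,\hat L_1(e_k)$. By Minkowski's inequality it can be ignored. Put
$$D=\sum_k\lambda_k^2\omega_k^2\sim\frac{W^3}\pi\int_0^1x^2(1-x^s)^2dx=\frac{2s^2W^3}{3\pi(s+3)(2s+3)}.$$
The first summand contributes $\frac D{n_1}\sum_{|m|<n_1}(1-|m|/n_1)\,c_n(m)$, where
$$c_n(m)=\frac1D\sum_k\lambda_k^2\,\mathrm{Cov}_{P_n}\big((\sqrt g\,e_k')(Z_0),(\sqrt g\,e_k')(Z_m)\big).$$
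By (8), $|c_n(m)|\le Ca_{|m|}$ for $m\ne0$. Since $n_1\sim n$ and $\theta_n\to\theta$, it remains to prove that, for each $m$,
$$\limsup_nc_n(m)\le\mathbb E_P\big[g(Z_0)\mathbf 1\{Z_m=Z_0\}\big]. \tag{10}$$

3. *Proof of (10).* Let $k_n(x)=D^{-1}\sum_k\lambda_k^2\omega_k^2\cos(\omega_kx)$. The product of the means in each covariance is a square, so dropping it gives
$$c_n(m)\le\mathbb E_{P_n}\Big[\sqrt{g(Z_0)g(Z_m)}\,\big(k_n(Z_0-Z_m)-k_n(Z_0+Z_m)\big)\Big].$$
Clearly $|k_n|\le1$. The sequence $\lambda_k^2\omega_k^2$ has total variation $O(W^2)$, so summation by parts gives $|k_n(x)|\le C/(W|\sin(\pi x/2)|)$. Thus, for each $\epsilon\in(0,1/2)$ and uniformly on $[0,1]^2$,
$$k_n(z-z')-k_n(z+z')\le\mathbf 1\{|z-z'|\le\epsilon\}+\mathbf 1\{z\notin(\epsilon,1-\epsilon)\}+o(1).$$
Both indicators are upper semicontinuous. The portmanteau theorem, followed by $\epsilon\to0$, yields (10).

Finally, if $|f|_s^2<Q$, the right side of (7) is minimal when

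$$K^{2s+3}=\frac{\pi(s+3)(2s+3)(Q-|f|_s^2)}{sV(P)},$$

and its value there is $\Gamma(P)$. If $|f|_s^2=Q$, let $K\to0$. ∎

**Proof of Proposition 3.3.** Put $\Xi(\phi)=\hat L_2(\phi)-\langle\phi,u\rangle$.

1. Let $1\le W\le n^{1/3}$, and let $\phi$ be a cosine polynomial with frequencies at most $W$ and $\|\phi\|\le1$. We allow $\phi$ to depend on $Z_1,\dots,Z_{n_1}$. With $\ell=\lceil(\log n)^{2/\beta}\rceil$, we claim that
$$\mathbb E\,\Xi(\phi)^6\le C\ell^6W^6/n_2^3. \tag{11}$$

   Suppose first that $\phi$ is deterministic, and let $X_i=T\phi(Z_i)-\langle\phi,u\rangle$. Then $|X_i|\le CW^{3/2}$. Also $\mathbb EX_i^2\le CW^2$, because $z^2f_Z(z)\le1$, $\|\phi'\|\le W$ and $\|\phi\|_\infty^2\le CW$.

   Split the indices into residue classes modulo $\ell$, and expand the sixth power of the sum over one class. By repeated use of (8), its expectation differs from that for independent copies by at most $Cn^6W^9a_\ell$. This is smaller than any power of $1/n$. For independent centred variables, Rosenthal's inequality [16] states that
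$$\mathbb E\Big(\sum X_i\Big)^6\le C\Big(\sum\mathbb EX_i^2\Big)^3+C\sum\mathbb EX_i^6.$$
Here the right side is at most $C(n_2^3W^6+n_2W^8)\le Cn_2^3W^6$. Minkowski's inequality over the $\ell$ classes gives (11).

   If $\phi$ is random, expand $\Xi(\phi)^6$ in the basis $(e_k)$. Each of the $O(W^6)$ terms is a product of six coefficients of $\phi$, each bounded by $1$, and six variables $\Xi(e_k)$, each bounded by $CW$. The two groups are separated in time by at least $n_2$. By (8), replacing $\phi$ by an independent copy changes the expectation by at most $CW^{12}a_{n_2}$. This is again negligible, so (11) holds.

2. Fix $\mu=(\sigma,W)\in\Lambda$. For $\mu'=(\sigma',W')\in\Lambda$, let $\phi_{\mu'}$ be $\hat u_{\mu'}-\hat u_\mu$ divided by its norm, or zero if that norm vanishes. Let $\bar W=\max(W,W')$. With $\hat\mu=(\hat\sigma,\hat W)$, definition (5) gives
$$\|\hat u_{\hat\mu}-u\|^2+\frac{t\hat W^3}n\le\|\hat u_\mu-u\|^2+\frac{tW^3}n+t\|\hat u_{\hat\mu}-\hat u_\mu\|^2+\frac{\Xi(\phi_{\hat\mu})^2}t.$$
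Since $\bar W^3\le W^3+W'^3$, it follows that
$$(1-2t)\|\hat u_{\hat\mu}-u\|^2\le(1+2t)\|\hat u_\mu-u\|^2+\frac{2tW^3}n+\sum_{\mu'\in\Lambda}\Big(\frac{\Xi(\phi_{\mu'})^2}t-\frac{t\bar W^3}n\Big)_+.$$
Use $(x-y)_+\le x^3/y^2$ and (11). Each term of the sum then has expectation at most $Ct^{-5}\ell^6n^2/n_2^3$. As $|\Lambda|\le C(\log n)^4$, the proposition follows. ∎

**Proof of Theorem 3.1.**

*Upper bound.* Fix $K>0$ and use $\mathsf N(\hat u_{s,W})$ with $W=Kn^{1/(2s+3)}$. Suppose that $\inf_{\mathcal N}\limsup_nn^dR_n(\mathcal N)$ exceeded the right side of (7) at $P_0$. Since $\mathcal M$ is metrizable, a diagonal argument would give laws $P_{n_j}\to P_0$ contradicting Proposition 3.2 and Lemma 3.1. Now take the infimum over $K$.

*Lower bound.* Let $f$ be the density attached to $P_0$, and put $Q_0=Q-|f|_s^2$. We may assume $Q_0>0$. Fix a weakly open set $\mathcal O$ of laws that contains $P_0$. We must show that

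$$\liminf_nn^dR_n(\mathcal O\cap\mathcal M)\ge\Gamma(P_0).$$

In doing so, we may replace $P_0$ by a law in $\mathcal O\cap\mathcal M$ whose value of $\Gamma$ is at least $\Gamma(P_0)$ minus an arbitrarily small amount.

**Step 1. Two reductions.** First replace $f$ by $(1-\epsilon)f+\epsilon$, and $Z_i$ by $F_\epsilon^{-1}(F_0(Z_i))$. Here $F_0$ and $F_\epsilon$ are the distribution functions of the old and new marginals (3).

This map preserves ties, and it does not increase the mixing coefficients or $|f|_s$. Since $F_0$ is strictly increasing on the support of $Z_0$, the new variables converge almost surely to the old ones as $\epsilon\to0$. By Fatou's lemma, the lower limit of $V$ is at least $V(P_0)$. So we may assume that $f$ is bounded away from zero. Then $f_Z$ is positive and continuous on $(0,1)$.

Next, cut the time axis between consecutive integers, independently, with probability $1-\varrho$. Use independent copies of $Z$ on the resulting segments. The new process is stationary with the same marginal.

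Let $A$ be an event of the times $i\le0$ and $B$ an event of the times $i\ge m$. Given the cuts, $A$ and $B$ are independent if there is a cut between $0$ and $m$. Otherwise their conditional covariance is at most $a_m$ in absolute value. Their conditional probabilities depend on disjoint sets of cuts, and are therefore independent. So the new coefficients are at most $\varrho^ma_m$.

The $m$-th term $\mathbb E[g(Z_0)\mathbf 1\{Z_m=Z_0\}]$ of $V$ is multiplied by $\varrho^{|m|}$. As $\varrho\to1$, the law and $V$ converge to the original ones. We may thus assume that

$$\alpha_{P_0}(m)\le\varrho^ma_m\quad\text{for all }m\ge1\text{ and some }\varrho<1. \tag{12}$$

**Step 2. Changing the marginal within the mixing class.** Let $Z$ have law $P_0$, and fix integers $L,N\ge1$.

Independently for each distinct value $z$ of $Z$, partition $\mathbb Z$ into blocks of $L$ consecutive times, with a uniformly random phase. A *cluster* is a nonempty set of the form $\{i:Z_i=z\}\cap(\text{a block of }z)$. Let $\nu_i\le L$ be the size of the cluster containing $i$.

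Divide $(0,1]$ into $N$ equal cells. For a cell $B$, put

$$p_B=\int_Bf_Z,\qquad q_B=f_Z\mathbf 1_B/p_B,\qquad\kappa_B=\mathbb E[\nu_0\mid Z_0\in B]\ge1.$$

Let $\kappa$ be the function equal to $\kappa_B$ on $B$, and let $v=\theta^2g\kappa f_Z$.

We have $\mathbb E[\nu_0\mid Z]=\sum_m(1-|m|/L)_+\mathbf 1\{Z_m=Z_0\}$, which increases to $S$ as $L\to\infty$. As $g$ is uniformly continuous,

$$\bar V:=\int_0^1v\longrightarrow V(P_0)\qquad(L,N\to\infty). \tag{13}$$

Now let $H$ be a function with integral zero on every cell. Put $\psi=H/(\kappa f_Z)$ and $\delta=\|\psi\|_\infty$, and suppose that $\delta<1/L$. Given $Z$ and the phases, draw one point for each cluster $\mathcal K$, independently, from the density

$$q_B\,(1+|\mathcal K|\psi), \tag{14}$$

where $B$ is the cell containing the value of $\mathcal K$. Let $Z_i'$ be this point for every $i\in\mathcal K$, and let $P^H$ be the law of $Z'$.

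The process $Z'$ is stationary, with marginal density $f_Z(1+\kappa\psi)=f_Z+H$. Since $|Z_i'-Z_i|\le1/N$ for all $i$, every such law $P^H$ lies in $\mathcal O$ once $N$ is large. Fix such an $N$, and fix $L$.

*Claim: if $\delta$ is small enough, then $\alpha_{P^H}(m)\le a_m$ for every $m\ge1$.*

Take as the mark of a value $z$ its phase together with an i.i.d. sequence of uniform variables indexed by $\mathbb Z$. The variable indexed by the first time of a block generates the draw (14) for the cluster in that block.

The density (14) is at least $(1-L\delta)q_B$. So we can generate the draw as follows: take a point from $q_B$, keep it with probability $1-L\delta$, and otherwise replace it by a point from the residual density. Let $Z_i''$ be the first of these points for the cluster of $i$. Then:

- $Z_i''$ is a function of $i$ and $(Z_i,\xi_i)$;
- $\mathbb P(Z_i'\ne Z_i'')\le L\delta$;
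- $Z_i'$ is a function of $i$ and the pairs $(Z_{i'},\xi_{i'})$ with $|i'-i|<L$.

By Lemma 3.2 and (12), for $m>2L$,

$$\alpha_{P^H}(m)\le\varrho^{m-2L}a_{m-2L}.$$

By (S), the right side is at most $a_m$ for all $m\ge m_0$, where $m_0$ does not depend on $H$.

For $m<m_0$, replace $Z_i'$ by $Z_i''$ at the times $-L<i\le0$ and $m\le i<m+L$. A past event then becomes an event of the marked process up to time $0$. A future event becomes an event of the marked process from time $m$ on. Each is altered on a set of probability at most $L^2\delta$. Lemma 3.2 gives

$$\alpha_{P^H}(m)\le\varrho a_m+2L^2\delta.$$

This is at most $a_m$ if $2L^2\delta\le(1-\varrho)a_{m_0}$, which proves the claim.

**Step 3. The perturbations of $f$.** Fix $K>0$ such that

$$\frac{s\bar VK^{2s+3}}{\pi(s+3)(2s+3)}<Q_0, \tag{15}$$

and put $W=Kn^{1/(2s+3)}$. Fix a small $\epsilon>0$ and an integer $J\ge3/\epsilon$. Choose $\chi\in C_c^\infty(0,1)$ with $0\le\chi\le1$, equal to $1$ outside a subset of $(0,1)$ of measure $\epsilon/(2J)$. Let $A$ be a large constant, chosen after $\epsilon$, $J$ and $\chi$, and put $\Delta=A/W$.

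Pack the intersection of each cell with $[\epsilon,1-\epsilon]$ with as many disjoint windows $I=(y,y+\Delta)$ as possible. Let $\chi_I(x)=\chi((x-y)/\Delta)$.

For each window, and each integer $b$ with $\pi bJ/A\in[\epsilon,1)$, consider the $J$-dimensional space spanned by

$$\mathbf 1_I(x)\sin\big(\pi l(x-y)/\Delta\big),\qquad bJ<l\le(b+1)J.$$

In this space choose $J-3$ orthonormal functions $\phi$ such that $h=\chi_I\phi$ satisfies

$$\int h=\int wh=\int\frac{w(x)h(x)}x\,dx=0. \tag{16}$$

Enumerate all the chosen functions as $\phi_j$. They are orthonormal, and there are $O(W)$ of them. Write $h_j$, $y_j$ and $x_j=\pi bJ/A$ for the associated quantities, and put

$$H_j(z)=\frac1\theta\int_z^1\frac{w(x)h_j(x)}x\,dx.$$

By (16), $H_j$ is supported in its window and has integral zero. If $A$ is large enough, then for all large $n$,

$$\langle\phi_j,h_j\rangle\ge1-\epsilon,\qquad |h_j|_\sigma^2\le(1+\epsilon)(Wx_j)^{2\sigma}\quad(\sigma=s,2s), \tag{17}$$

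$$\|H_j\|^2\le\frac{1+\epsilon}{\theta^2g(y_j)(Wx_j)^2}. \tag{18}$$

The first bound in (17) follows from $\|\phi_j\|_\infty^2\le2J/\Delta$.

For the second, the frequencies of $\phi_j$ lie between $Wx_j$ and $W(x_j+\pi J/A)$. For a fixed integer $k>2s$, Leibniz's rule therefore gives

$$|h_j|_k=\|h_j^{(k)}\|\le(1+O(1/A))(Wx_j)^k.$$

Now use $|h_j|_\sigma\le\|h_j\|^{1-\sigma/k}|h_j|_k^{\sigma/k}$ and $\|h_j\|\le1$.

To prove (18), first replace $w(x)/x$ by its value $g(y_j)^{-1/2}$ at $y_j$. This changes $H_j$ by $O(\Delta^2)=o(1/W)$ in $\mathbb L^2(I)$. Let $\Phi_1$ and $\Phi_2$ be the termwise trigonometric first and second primitives of $\phi_j$ on $I$. Their norms in $\mathbb L^2(I)$ are at most $(Wx_j)^{-1}$ and $(Wx_j)^{-2}$. For $z\in I$,

$$\int_z^1\chi_I\phi_j=-\chi_I(z)\Phi_1(z)+\chi_I'(z)\Phi_2(z)+\int_z^1\chi_I''\Phi_2.$$

The last two terms have norm at most $C\Delta^{-1}(Wx_j)^{-2}=O(1/A)(Wx_j)^{-1}$ in $\mathbb L^2(I)$. This proves (18).

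We also record a Riemann sum. For $F$ continuous on $[0,1]$,

$$\lim_n\frac1W\sum_jv(y_j)F(x_j)=\frac{J-3}A\sum_bF\Big(\frac{\pi bJ}A\Big)\int_\epsilon^{1-\epsilon}v. \tag{19}$$

Take $A\ge J/\epsilon$. Then the right side tends to $(\bar V/\pi)\int_0^1F$ as $\epsilon\to0$.

**Step 4. The prior.** There is a symmetric, compactly supported $C^1$ density with variance $1$ and Fisher information at most $1+\epsilon$; a smooth truncation of the normal density, rescaled, will do. Let $\eta_j/\tau_j$ be independent with this density, where

$$\tau_j^2=\frac{v(y_j)(Wx_j)^2}{n}\,(x_j^{-s}-1)\le CW^{-2s-1}.$$

Put $h=\sum_j\eta_jh_j$, $H=\sum_j\eta_jH_j$ and $f_\eta=f+h$.

Each window carries a bounded number of functions, each of size $O(\sqrt W)$. Hence $\|h\|_\infty\le CW^{-s}$. The windows lie in $[\epsilon,1-\epsilon]$, so also $\delta=\|H/(\kappa f_Z)\|_\infty\le CW^{-s}$.

By (16), for large $n$ the function $f_\eta$ is a density with the same $\theta$ as $f$, and its marginal (3) is $f_Z+H$. By Step 2, $P^H\in\mathcal P(f_\eta)\cap\mathcal O$ for every $\eta$ in the support of the prior.

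It remains to check the smoothness constraint. By (17),

$$\mathbb E|h|_s^2\le(1+\epsilon)\frac{W^{2s+2}}n\sum_jv(y_j)x_j^{s+2}(1-x_j^s).$$

We have $\int_0^1x^{s+2}(1-x^s)dx=s/((s+3)(2s+3))$. So (15) and (19) give $\limsup_n\mathbb E|h|_s^2<Q_0$ when $\epsilon$ is small.

Let $\langle\cdot,\cdot\rangle_s$ be the bilinear form of $|\cdot|_s^2$. The $h_k$ are obtained from an orthonormal system by multiplication with the single function $\sum_I\chi_I$, which is bounded by $1$. Bessel's inequality therefore gives $\sum_k\langle h_j,h_k\rangle_s^2\le|h_j|_{2s}^2$. Consequently,

$$\mathrm{Var}\,|h|_s^2\le C\sum_{j,k}\tau_j^2\tau_k^2\langle h_j,h_k\rangle_s^2\le CW^{-4s-2}\cdot W\cdot W^{4s}\longrightarrow0.$$

Finally, $\langle f,h\rangle_s\to0$ in probability. To see this, approximate $f$ in $|\cdot|_s$ by a cosine polynomial, and use that $\|h\|\to0$ while $|h|_s$ is bounded in probability. Thus

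$$\mathbb P\big(f_\eta\in\Sigma(s,Q)\big)\longrightarrow1. \tag{20}$$

**Step 5. The Bayes risk.** We use the van Trees inequality [14], as Belitser and Levit [13] did for Pinsker's bound. Consider a regular model with a real parameter $\eta$ and Fisher information at most $\mathcal I$. Let the prior density be $C^1$ and compactly supported, with Fisher information $\mathcal I_0$. Then every estimator of a $C^1$ function $\Psi(\eta)$ has Bayes quadratic risk at least $(\mathbb E\Psi')^2/(\mathcal I+\mathcal I_0)$.

Give the statistician the sequence $Z$, the phases, and the points drawn for all clusters that meet $\{1,\dots,n\}$. These data determine $Z_1',\dots,Z_n'$. The law of $Z$ and of the phases does not depend on $\eta$. Given them, the points are independent with the densities (14). These are affine in $\eta$ and at least $(1-L\delta)q_B$, so the model is regular.

Let $B$ be the cell that contains the support of $H_j$. Only the clusters with value in $B$ carry information on $\eta_j$. Such a cluster $\mathcal K$ contributes at most

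$$\frac{|\mathcal K|^2}{(1-L\delta)\,p_B}\int\frac{H_j^2}{\kappa_B^2f_Z}.$$

The expected sum of $|\mathcal K|^2$ over these clusters is at most

$$\sum_{i=1-L}^{n+L}\mathbb E\big[\nu_i\mathbf 1\{Z_i\in B\}\big]=(n+2L)\,p_B\kappa_B.$$

By (18), for large $n$ and uniformly in $j$ and $\eta$, the Fisher information on $\eta_j$ is therefore at most

$$\frac{n+2L}{1-L\delta}\int\frac{H_j^2}{\kappa_Bf_Z}\le\frac{(1+2\epsilon)\,n}{v(y_j)(Wx_j)^2}.$$

Apply the van Trees inequality to $\Psi=\langle f_\eta,\phi_j\rangle$ as a function of $\eta_j$, conditionally on the other coordinates. Here $\Psi'\ge1-\epsilon$ by (17), and $\mathcal I_0\le(1+\epsilon)/\tau_j^2$. Summing over the orthonormal system $(\phi_j)$, we find that every estimator satisfies

$$\mathbb E\|\tilde f-f_\eta\|^2\ge\frac{(1-\epsilon)^2}{1+2\epsilon}\,\frac{W^2}n\sum_jv(y_j)x_j^2(1-x_j^s). \tag{21}$$

All the $f_\eta$ lie in an $\mathbb L^2$ ball of radius $CW^{-s}$ around $f$. Projecting $\tilde f$ on this ball does not increase its loss, and bounds the loss by $CW^{-2s}$. By (20), the parameters with $f_\eta\notin\Sigma(s,Q)$ then contribute only $o(n^{-d})$ to (21). For all other parameters, $P^H\in\mathcal O\cap\mathcal M$.

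Use (19) together with $\int_0^1x^2(1-x^s)dx=s/(3(s+3))$, and let $\epsilon\to0$. We obtain

$$\liminf_nn^dR_n(\mathcal O\cap\mathcal M)\ge\frac{s\bar VK^3}{3\pi(s+3)}.$$

As $K$ increases to the value giving equality in (15), the right side tends to

$$\frac13\big[(2s+3)Q_0\big]^{1-d}\left[\frac{s\bar V}{\pi(s+3)}\right]^d.$$

By (13), this tends to $\Gamma(P_0)$ as $L,N\to\infty$. ∎

**Proof of Theorem 3.2.** For each $K>0$, the grid $\Lambda$ contains, for large $n$, pairs with $s\le\sigma_n\to s$ and $W_n\sim Kn^{1/(2s+3)}$. For these pairs, both $tW_n^3/n$ and $(\log n)^B/n$ are $o(n^{-d})$. Combine Propositions 3.2 and 3.3 with Lemma 3.1, and take the infimum over $K$. This proves the first assertion.

Now choose $P_n\in\mathcal M$ with $R(\hat f,P_n)\ge\sup_{\mathcal M}R(\hat f,P)-1/n$. By compactness, every subsequence has a convergent subsequence. The first assertion then gives

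$$\limsup_nn^d\sup_{\mathcal M}R(\hat f,P)\le\sup_{\mathcal M}\Gamma.$$

If $\beta<2$, condition (S) holds. Theorem 3.1, applied at every $P_0\in\mathcal M$, gives the matching lower bound. ∎

**Proof of Proposition 4.1.** The set $\mathcal M_0$ is closed in $\mathcal M$, so the preceding argument gives the upper bound over $\mathcal M_0$. If $P_0\in\mathcal M_0$, both reductions in Step 1 preserve independence, and all clusters in Step 2 are singletons. Hence every $P^H$ belongs to an independent sequence, and the lower bound also holds within $\mathcal M_0$.

On $\Sigma(s,Q)$, the functional $V_0$ is continuous and $|f|_s$ is lower semicontinuous. So $\Gamma$ attains its maximum over $\mathcal M_0$ at some $f$. This maximum is positive, as the uniform density shows.

For this $f$, let $(X_i)$ be i.i.d. with density $f_Z$, and let $(b_i)$ be independent Bernoulli variables with mean $\epsilon=\min(a_1,1/2)$, independent of $(X_i)$. The sequence $Z_i=X_{i-b_i}$ is stationary with marginal $f_Z$. It has $\alpha(1)\le\epsilon$ and $\alpha(m)=0$ for $m\ge2$, so its law lies in $\mathcal M$. Its value of $V$ is $(1+2\epsilon(1-\epsilon))V_0(f)>V_0(f)$. ∎
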